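# Particle complexity of mean-field Langevin dynamics: Sharp rates, lower bounds, and a critical dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field Langevin dynamics (MFLD) minimizes an entropy-regularized convex functional of a probability measure on $\mathbb R^d$. Suzuki, Wu and Nitanda (2023) showed that running it with $N$ particles costs an error $O(1/N)$, uniformly in time. They assume that the Wasserstein gradient is Lipschitz in $W_2$ and, for the particle error only, a pointwise bound on the second variation. We determine how far this result can be improved.

(i) Without the second assumption, we prove uniform-in-time convergence of the discrete stochastic algorithm. The particle error is $N^{-1}$ for $d\le3$, $N^{-1}\sqrt{\log N}$ for $d=4$, and $N^{-1/2-2/d}$ for $d\ge5$. All three rates are attained.

(ii) We find the minimax error among all algorithms that evaluate the objective at measures with at most $N$ atoms, with no limit on the number of iterations. It is of order $N^{-1/2-2/d}$ without the second assumption and $\min\{N^{-1},N^{-1/2-2/d}\}$ with it. In particular, the $O(1/\epsilon)$ particles that Suzuki et al. use for accuracy $\epsilon$ are optimal among all such algorithms exactly when $d\ge4$.

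## 1 Introduction

The mean-field Langevin dynamics (MFLD) is the McKean–Vlasov equation
$$
dX_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,dt+\sqrt{2\lambda}\,dW_t,\qquad \mu_t=\mathrm{Law}(X_t),
$$
where $F$ is a convex functional of a probability measure on $\mathbb R^d$. It describes noisy gradient descent on an infinitely wide two-layer network (Mei et al., 2018; Hu et al., 2021). Under a logarithmic Sobolev inequality (LSI), it converges exponentially fast to the minimizer of $F+\lambda\,\mathrm{Ent}$ (Nitanda et al., 2022; Chizat, 2022). A standard assumption in this theory is that the drift is Lipschitz in $x$ and, for the distance $W_2$, in $\mu$. We call this *$W_2$-smoothness*.

**The particle error of MFLD.** An implementation replaces $\mu_t$ by the empirical measure of $N$ particles. Building on Chen et al. (2022), Suzuki et al. (2023) proved that this adds $O(1/N)$ to the objective at all times, also with discrete steps and stochastic gradients. To our knowledge, two aspects of this bound remain open.

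- **(i) Smoothness.** In addition to $W_2$-smoothness, Suzuki et al. bound the second variation pointwise, and they note that only the particle error uses this bound. Later work keeps a hypothesis of the same kind. Nitanda (2024) and Nitanda et al. (2025) remove the LSI constant from the particle error, assuming a smooth loss or a Bregman divergence of order $N^{-2}$ when one particle is moved. Kook et al. (2024), Chewi et al. (2024) and Wang (2024) assume $W_1$-smoothness or a bounded Wasserstein Hessian. Weak error expansions (Chassagneux et al., 2022) and $O(N^{-2})$ bounds on marginals (Arnese and Lacker, 2026) use more derivatives still.
- **(ii) Optimality.** An upper bound for MFLD does not say whether a different algorithm could do better with the same number of particles.

Under $W_2$-smoothness alone, two estimates are immediate. Comparing an empirical measure with its law gives $N^{-2/d}$ for $d\ge3$, and moving one particle at a time gives $N^{-1/2}$. Dimension-dependent rates are also familiar in mean-field control with Lipschitz data (Daudin et al., 2024; Munoz, 2026). None of these results answers the following question.

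> *How many particles does convex mean-field optimization need, with and without a bound on the second variation, and when does MFLD achieve this number?*

| Second variation | Method | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| bounded | MFLD (Suzuki et al., 2023) | $O(N^{-1})$ | $O(N^{-1})$ | $O(N^{-1})$ |
| bounded | MFLD (Theorem 3) | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| bounded | best algorithm (Theorem 2) | $N^{-1/2-2/d}$ | $N^{-1}$ | $N^{-1}$ |
| unrestricted | MFLD (Theorems 1, 3) | $N^{-1}$ | $N^{-1}\sqrt{\log N}$ | $N^{-1/2-2/d}$ |
| unrestricted | best algorithm (Theorem 2) | $N^{-1/2-2/d}$ | $N^{-1}$ | $N^{-1/2-2/d}$ |

*Table 1: Worst-case excess objective with $N$ particles for convex $W_2$-smooth losses. Entries without $O(\cdot)$ are matching upper and lower bounds for fixed $d$. The MFLD rows give the error that remains for long times and small steps.*

### 1.1 Our Contributions

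- We prove uniform-in-time propagation of chaos for discrete MFLD with no assumption on the second variation. The exponential rate is the same as in Suzuki et al. (2023). In dimension $d\ge5$, the particle error is the *product* of the two immediate estimates above.
- We determine the minimax error of $N$-particle algorithms in every dimension. The lower bound comes from two convex losses that agree, together with their variations, on every measure with at most $N$ atoms, but have different minimizers.
- We show that our rates for MFLD are exact, including the factor $\sqrt{\log N}$, already for the law of a single particle. Thus the second-variation assumption can be dropped without losing the $1/N$ rate if and only if $d\le3$.

## 2 Problem Setting

Let $\mathcal P_2$ be the probability measures on $\mathbb R^d$ with finite second moment, and let $\gamma$ be the standard Gaussian. Write $\mu(h)=\int h\,d\mu$ and $\mathrm{Ent}(\mu)=\int\mu\log\mu$. For a loss $U:\mathcal P_2\to\mathbb R$ and a regularizer $r$, we minimize
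$$
\mathscr F(\mu)=F(\mu)+\lambda\,\mathrm{Ent}(\mu),\qquad F(\mu)=U(\mu)+\mu(r).
$$

**Definition 1.** A *first variation* of $U$ is a family of functions $\phi_\mu$ such that
$$
U(\nu)-U(\mu)=\int_0^1(\nu-\mu)(\phi_{\mu+t(\nu-\mu)})\,dt\qquad\text{for all }\mu,\nu\in\mathcal P_2 .
$$
The *second variation* is the first variation of $\mu\mapsto\phi_\mu(x)$. We write $g_\mu=\nabla\phi_\mu$.

Where the additive constant matters, we normalize by $\mu(\phi_\mu)=0$. For $X=(X^i)_{i=1}^N$, put $\mu_X=\frac1N\sum_i\delta_{X^i}$, $\phi_X=\phi_{\mu_X}$, $g_X=g_{\mu_X}$ and $\|X\|^2=\sum_i|X^i|^2$.

### 2.1 Finite-particle MFLD

Let $b^i(X)=g_X(X^i)+\nabla r(X^i)=N\nabla_iF(\mu_X)$. The algorithm is
$$
X^i_{k+1}=X^i_k-\eta v^i_k+\sqrt{2\lambda\eta}\,\xi^i_k,\qquad \xi_k^i\sim\gamma\ \text{ i.i.d.} \tag{1}
$$
The estimator $v_k$ depends on $X_0,\dots,X_k$ and on a random seed $\omega$ that is independent of $X_0$ and the $\xi^i_k$. We assume $\frac1N\mathbb E\|v_k-b(X_k)\|^2\le\sigma^2$ for all $k$. This covers the full, mini-batch and variance-reduced gradients of Suzuki et al. (2023).

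As in that paper, $P_k$ is the law of $X_k$ given $\omega$. With $\mu^*$ the minimizer of $\mathscr F$, the error of a law $P$ on $(\mathbb R^d)^N$ is
$$
\Delta(P)=\mathbb E_P F(\mu_X)+\frac\lambda N\mathrm{Ent}(P)-\mathscr F(\mu^*).
$$
Up to an additive constant, $\Delta(P)$ equals $\frac\lambda N\mathrm{KL}(P\|p^{(N)})$. Here $p^{(N)}\propto e^{-NF(\mu_X)/\lambda}$ is the stationary law of the particle system in continuous time.

### 2.2 General particle algorithms

**Definition 2.** An *$N$-particle algorithm* queries finitely many probability measures, each with at most $N$ atoms of arbitrary weights. The queries may be adaptive and random. For each query $\mu$, it receives $U(\mu)$ and the entire function $\phi_\mu$. It then outputs a point $\hat X\in\mathbb R^d$. Its error is $\mathscr F(\mathrm{Law}\,\hat X)-\mathscr F(\mu^*)$.

Asking for a single point makes lower bounds stronger. By convexity, an algorithm that outputs a random density can sample from it without increasing its expected error. Full-gradient MFLD, returning a uniformly chosen particle, is an $N$-particle algorithm. Its error is at most $\Delta(P_k)$, by convexity and superadditivity of $\mathrm{Ent}$.

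## 3 Main Assumptions and Theoretical Tools

**Assumption 1.** $U$ is convex along mixtures and has a first variation. The regularizer satisfies $\nabla r(0)=0$ and $\lambda_1I\preceq\nabla^2r\preceq\lambda_2I$, with $\lambda_1>0$.

**Assumption 2** ($W_2$-smoothness). For all $\mu,\mu',x,x'$,
$$
|g_\mu(x)|\le R,\qquad |g_\mu(x)-g_{\mu'}(x')|\le L\big(W_2(\mu,\mu')+|x-x'|\big).
$$

Suzuki et al. (2023, Assumption 2) additionally require
$$
\Big|\frac{\delta^2U(\mu)}{\delta\mu^2}(x,x')\Big|\le L\big(1+c_L(|x|^2+|x'|^2)\big). \tag{SV}
$$
We assume (SV) only where stated.

*Example 1.* Consider the network $f_\mu(z)=\int e^{-|x-z|^2}\mu(dx)$ and the convex loss
$$
U(\mu)=\frac1n\sum_{j=1}^n\Big[\tfrac23f_\mu(z_j)^{3/2}-y_jf_\mu(z_j)\Big],
$$
which fits $\sqrt{f_\mu(z_j)}$ to $y_j$. The quantity $\sqrt{f_\mu(z)}$ is the $L^2(\mu)$ norm of a Lipschitz function, so it is $W_2$-Lipschitz and Assumption 2 holds. The second variation contains the unbounded factor $f_\mu(z_j)^{-1/2}$, so (SV) fails.

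Under Assumptions 1 and 2, $\mu^*$ exists, is unique, and satisfies $\mu^*\propto e^{-(\phi_*+r)/\lambda}$ with $\phi_*=\phi_{\mu^*}$ (Hu et al., 2021; Chizat, 2022). Substituting this into $\Delta$ gives the identity of Nitanda (2024):
$$
\Delta(P)=\frac\lambda N\mathrm{KL}(P\|\mu^{*\otimes N})+\mathbb E_P\big[U(\mu_X)-U(\mu^*)-(\mu_X-\mu^*)(\phi_*)\big]. \tag{2}
$$
Both terms are nonnegative.

### 3.1 Lipschitz Transport and the Logarithmic Sobolev Inequality

We use Theorem 1.4 of Brigati and Pedrotti (2024). It states that if $V$ is $a$-strongly convex and $h$ is $\ell$-Lipschitz, then the probability measure proportional to $e^{-V-h}$ is the image of $\gamma$ under a map with Lipschitz constant $a^{-1/2}\exp(\ell^2/(2a)+2\ell/\sqrt a)$.

Hence $\mu^*$ and all proximal Gibbs measures $p_X\propto e^{-(\phi_X+r)/\lambda}$ are $\sqrt K$-Lipschitz images of $\gamma$, where
$$
K=\frac{\lambda}{\lambda_1}\exp\Big(\frac{R^2}{\lambda\lambda_1}+\frac{4R}{\sqrt{\lambda\lambda_1}}\Big).
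$$
Let $\alpha$ be any common LSI constant for these measures, meaning that each such measure $p$ satisfies
$$
\mathrm{KL}(\rho\|p)\le\frac1{2\alpha}\mathrm{FI}(\rho\|p),\qquad \mathrm{FI}(\rho\|p)=\rho\big(|\nabla\log(\rho/p)|^2\big).
$$
The choice $\alpha=1/K$ is always valid. The LSI implies Talagrand's inequality $W_2^2(\rho,p)\le\frac2\alpha\mathrm{KL}(\rho\|p)$ (Otto and Villani, 2000).

## 4 Main Results: Sharp Particle Complexity

### 4.1 Convergence without the Second Variation

Define the rate
$$
\Gamma_N=\begin{cases}N^{-1},&d\le3,\\ N^{-1}\sqrt{\log(eN)},&d=4,\\ N^{-1/2-2/d},&d\ge5,\end{cases}
$$
and the constants
$$
\bar R^2=\max\Big\{\frac{\mathbb E\|X_0\|^2}N,\ \frac{(R+\sigma)^2}{\lambda_1^2}+\frac{2\lambda d}{\lambda_1}\Big\},\qquad
\delta_\eta=(2L+\lambda_2)^2\big[\eta^2(R+\sigma+\lambda_2\bar R)^2+2\lambda d\eta\big].
$$

**Theorem 1.** *Under Assumptions 1 and 2, if $\eta\le1/\lambda_2$, then for all $N\ge1$ and $k\ge0$,*
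$$
\mathbb E\,\Delta(P_k)\le e^{-\lambda\alpha\eta k/2}\Delta(P_0)+\frac{2(\delta_\eta+\sigma^2)}{\lambda\alpha}+16\,dLK\,\Gamma_N+\frac{L^2}{\lambda N}\Big(2d^2K^2+\frac{94\bar R^2}{\alpha}\Big).
$$

The proof is in Appendix A. For $d\ge5$, accuracy $\epsilon$ is reached with $O(\epsilon^{-2d/(d+4)})$ particles.

**Why dimension four.** The particle error comes from the effect of each particle on the potential that it feels itself. Condition (SV) bounds this effect for each particle separately. Assumption 2 controls the particles jointly, through
$$
\sum_i\|\nabla_{X^i}g_X(y)\|_{\mathrm F}^2\le dL^2/N\qquad\text{for every }y.
$$
We express the self-interaction as an integral of these derivatives against a kernel with singularity $|X^i-y|^{2-d}$, and apply Cauchy–Schwarz across particles. The kernel is locally square integrable exactly when $d\le3$. In higher dimensions, we truncate it at the interparticle distance $N^{-1/d}$.

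### 4.2 Optimality among All Particle Algorithms

From now on take $\lambda=1$ and $r(x)=|x|^2/2$, so that $\mathscr F=U+\mathrm{KL}(\cdot\|\gamma)$ up to a constant. Let $\mathcal U$ be the class of losses satisfying Assumptions 1 and 2 with $L=R=1$. Let $\mathcal U'\subset\mathcal U$ consist of those that also satisfy (SV) with $c_L=1$. Here $\alpha=e^{-5}$ is valid, so the lower bounds below are not caused by slow mixing.

Let $\mathcal E_N(\cdot)$ be the infimum, over $N$-particle algorithms, of the worst-case error on a class.

**Theorem 2.** *There are an absolute constant $c>0$ and constants $C_d$ such that, for all $d,N\ge1$,*
$$
c\,d^{-3}N^{-1/2-2/d}\le\mathcal E_N(\mathcal U)\le C_dN^{-1/2-2/d},
$$
$$
c\min\{N^{-1},\,d^{-3}N^{-1/2-2/d}\}\le\mathcal E_N(\mathcal U')\le C_d\min\{N^{-1},\,N^{-1/2-2/d}\}.
$$

The proof is in Appendix B. For $d\ge4$, the particle count of Suzuki et al. (2023) therefore cannot be reduced under their assumptions by reweighting, momentum, averaging over time or any other use of the oracle. For $d\ge5$, Theorem 1 shows that MFLD remains optimal when (SV) is dropped. For $d\le3$, fewer particles suffice, although the algorithm we use to show this is not efficient.

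### 4.3 Exact Rates for MFLD

Let $\pi_N$ be the one-particle marginal of $p^{(N)}$. By (2) and superadditivity of relative entropy,
$$
\mathrm{KL}(\pi_N\|\mu^*)\le\Delta(p^{(N)})=\min_P\Delta(P). \tag{3}
$$

**Theorem 3.** *(a) Fix $d$ and let $N\to\infty$. The suprema over $\mathcal U$ of both $\mathrm{KL}(\pi_N\|\mu^*)$ and $\min_P\Delta(P)$ are $\Theta(\Gamma_N)$. Over $\mathcal U'$, both suprema are $\Theta(N^{-1})$.*

*(b) For each $d$ there is a single $U\in\mathcal U$ such that, for all $N$,*
$$
\min_P\Delta(P)\ge\frac{c\,d^{-3}N^{-1/2-2/d}}{\log^2(4N)}.
$$

The proof is in Appendix C. The lower bounds on $\min_P\Delta(P)$ apply to every iterate of (1), whatever the step size and gradient estimator. Part (b) shows that for $d\ge5$ the $O(1/N)$ bound fails without (SV), even with a constant depending on $U$.

## 5 Conclusion

We determined the particle error of MFLD, and of the best particle algorithm, for convex $W_2$-smooth losses in every dimension. The $1/N$ bound of Suzuki et al. (2023) holds without (SV) exactly when $d\le3$. Under (SV), it is minimax optimal exactly when $d\ge4$.

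The results are sharp in $N$, but we have not optimized the other parameters. In particular, $K$ is exponential in $1/\lambda$, whereas Nitanda et al. (2025) avoid such a factor in the particle error under their stronger assumptions. Theorem 2 concerns oracle access and does not restrict methods that exploit a known formula for $U$.

---

# Appendix

## A Proof of Theorem 1

### A.1 The Self-Interaction in Gaussian Space

Let $Z^{i\leftarrow z}$ be $Z\in(\mathbb R^d)^N$ with its $i$-th entry replaced by $z$. For $\Psi:(\mathbb R^d)^N\times\mathbb R^d\to\mathbb R$ and $\rho\in\mathcal P_2$, define
$$
\mathcal C_i^\Psi(\rho)=\iint\big[\Psi(Z^{i\leftarrow z},z)-\Psi(Z^{i\leftarrow z},y)\big]\,\rho(dz)\rho(dy).
$$
This is a function of $(Z^j)_{j\ne i}$. It does not change if we add to $\Psi$ a function of $Z$ alone or an integrable function of $y$ alone.

**Lemma 1.** *Suppose that $\Psi(0,\cdot)=0$, $\Psi(\cdot,0)=0$, and*
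$$
|\Psi(Z,y)-\Psi(Z,y')-\Psi(Z',y)+\Psi(Z',y')|\le\frac{\Lambda}{\sqrt N}\|Z-Z'\|\,|y-y'|. \tag{4}
$$
*Let $Z$ have any law $Q$. Let $Q_i$ be the conditional law of $Z^i$ given the other entries, and put $\kappa=\frac1N\sum_i\mathbb E\,\mathrm{KL}(Q_i\|\gamma)$. Then*
$$
\frac1N\sum_i\mathbb E\,\mathcal C^\Psi_i(\gamma)\le12\,d\Lambda\,\Gamma_N+d\Lambda\sqrt{\frac{\kappa}{2N}}.
$$

The proof starts from the Gaussian covariance identity (see Houdré and Pérez-Abreu, 1995). The truncation of the kernel in Step 3 is borrowed from optimal matching (Ambrosio et al., 2019; Ledoux, 2017).

*Proof.* The function $\Psi$ is continuous with quadratic growth. Mollification preserves (4), and symmetrizing in $(z,y)$ shows that (4) implies $|\mathcal C_i^\Psi(\gamma)|\le d\Lambda/\sqrt N$. By dominated convergence, we may assume that $\Psi$ is smooth, with derivatives of polynomial growth.

*Step 1: A representation by mixed derivatives.* By (4), the $Nd\times d$ matrix $\nabla_Z\nabla_y^\top\Psi$ has operator norm at most $\Lambda/\sqrt N$. Its squared Frobenius norm is therefore at most $d\Lambda^2/N$. So the traces $\Theta_i=\operatorname{tr}\nabla_{Z^i}\nabla_y^\top\Psi$ satisfy
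$$
\Big(\sum_i\Theta_i(Z,y)^2\Big)^{1/2}\le\frac{d\Lambda}{\sqrt N}\qquad\text{for all }Z,y. \tag{5}
$$
For $0\le s<1$, let $G_s(z,y)$ be the Mehler kernel, that is, the density with respect to $\gamma\otimes\gamma$ of two standard Gaussians with cross-covariance $sI$. Gaussian integration by parts gives
$$
\frac d{ds}\iint\psi\,G_s\,d\gamma\,d\gamma=\iint\operatorname{tr}(\nabla_z\nabla_y^\top\psi)\,G_s\,d\gamma\,d\gamma .
$$
Integrate over $s\in[0,1)$ and put $G=\int_0^1G_s\,ds$. This gives
$$
\mathcal C_i^\Psi(\gamma)=\int h_i(Z^{i\leftarrow z})\,\gamma(dz),\qquad h_i(Z)=\int G(Z^i,y)\,\Theta_i(Z,y)\,\gamma(dy).
$$
Since $G\ge0$ and $\int G(z,y)\gamma(dy)=1$, we have $|h_i|\le d\Lambda/\sqrt N$.

*Step 2: Passing to a common configuration.* To use (5), all the $h_i$ must be evaluated at the same $Z$. Let $w_i\in[0,1]$ be the density of $\gamma\wedge Q_i$ with respect to $Q_i$, evaluated at $Z^i$. By Pinsker's inequality, $\gamma-\gamma\wedge Q_i$ has mass at most $\sqrt{\mathrm{KL}(Q_i\|\gamma)/2}$. Hence
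$$
\frac1N\sum_i\mathbb E\,\mathcal C_i^\Psi(\gamma)\le\frac1N\,\mathbb E\sum_iw_ih_i(Z)+d\Lambda\sqrt{\frac\kappa{2N}}. \tag{6}
$$
By (5) and Cauchy–Schwarz,
$$
\sum_iw_ih_i(Z)\le\frac{d\Lambda}{\sqrt N}\int\Big(\sum_iw_i^2\,G(Z^i,y)^2\Big)^{1/2}\gamma(dy). \tag{7}
$$
Also, $\mathbb E[w_iu(Z^i)]\le\gamma(u)$ for every $u\ge0$, because $\gamma\wedge Q_i\le\gamma$.

*Step 3: Truncating the kernel.* For $\delta\in[0,1]$, split $G=G'+G''$ with $G'=\int_0^{1-\delta}G_s\,ds$. Use the triangle inequality in $\ell^2$, then Jensen's inequality for $G'$ and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^1}$ for $G''$:
$$
\mathbb E\Big(\sum_iw_i^2\,G(Z^i,y)^2\Big)^{1/2}\le\sqrt N\,\|G'(\cdot,y)\|_{L^2(\gamma)}+N\delta .
$$
The semigroup property and Mehler's formula give
$$
\int G_s(z,y)G_t(z,y)\,\gamma(dz)=G_{st}(y,y)=(1-s^2t^2)^{-d/2}\exp\Big(\frac{st\,|y|^2}{1+st}\Big).
$$
Since $1-s^2t^2\ge\max\{1-s,1-t\}$, it follows that
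$$
\|G'(\cdot,y)\|_{L^2(\gamma)}^2\le I_\delta\,e^{|y|^2/2},\qquad I_\delta=2\int_\delta^1u^{1-d/2}\,du .
$$
We have $\int e^{|y|^2/4}\gamma(dy)=2^{d/2}$. By (7), the first term on the right of (6) is therefore at most
$$
d\Lambda\Big(\frac{2^{d/2}\sqrt{I_\delta}}N+\frac\delta{\sqrt N}\Big).
$$
It remains to choose $\delta$.

- If $d\le3$, take $\delta=0$. Then $I_0\le4$, and the bracket is at most $6/N$.
- If $d=4$, take $\delta=N^{-1/2}$. The bracket equals $(4\sqrt{\log N}+1)/N$.
- If $d\ge5$ and $4N^{-2/d}\le1$, take $\delta=4N^{-2/d}$. Then $I_\delta\le4\delta^{2-d/2}$, and the bracket is at most $3\delta/\sqrt N=12\Gamma_N$.
- If $d\ge5$ and $4N^{-2/d}>1$, take $\delta=1$. The bracket equals $N^{-1/2}\le4\Gamma_N$. ∎

### A.2 A Defective Log-Sobolev Inequality

**Lemma 2.** *Let $P$ have a smooth positive density. Suppose that $m=\frac1N\mathbb E_P\|X\|^2$ and $\mathcal I(P)=\frac1N\mathrm{FI}(P\|p^{(N)})$ are finite, and let $m_*=\mu^*(|x|^2)$. Then*
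$$
\Delta(P)\le\frac\lambda\alpha\,\mathcal I(P)+16\,dLK\,\Gamma_N+\frac{L^2}{\lambda N}\Big(2d^2K^2+\frac{47(m+m_*)}\alpha\Big).
$$

*Proof.* Let $X\sim P$, and let $\rho_i$ be the conditional law of $X^i$ given the other particles. Put
$$
\kappa=\frac1N\sum_i\mathbb E\,\mathrm{KL}(\rho_i\|\mu^*),\qquad \mathcal A=\mathbb E\,(\mu_X-\mu^*)(\phi_X-\phi_*).
$$
The LSI for $\mu^*$ and the bound $|g_\mu|\le R$ show that $\kappa<\infty$. Convexity gives $\mathcal A\ge0$ and bounds the second term of (2) by $\mathcal A$. Tensorization of entropy gives $\mathrm{KL}(P\|\mu^{*\otimes N})\le N\kappa$. Therefore
$$
\Delta(P)\le\lambda\kappa+\mathcal A. \tag{8}
$$

*Step 1: The LSI for conditional laws.* This step follows Chen et al. (2022). Since $p_X\propto e^{-(\phi_X-\phi_*)/\lambda}\mu^*$,
$$
\lambda\mathrm{KL}(\rho_i\|\mu^*)+(\rho_i-\mu^*)(\phi_X-\phi_*)=\lambda\mathrm{KL}(\rho_i\|p_X)-\lambda\mathrm{KL}(\mu^*\|p_X)\le\frac\lambda{2\alpha}\mathrm{FI}(\rho_i\|p_X).
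$$
Draw $Y\sim\rho_i$, conditionally independent of $X^i$. Then $X'=X^{i\leftarrow Y}$ has law $P$, and
$$
\nabla\log\frac{\rho_i}{p_X}(Y)=\nabla_i\log\frac P{p^{(N)}}(X')+\frac{g_X(Y)-g_{X'}(Y)}\lambda .
$$
The last numerator has norm at most $L|X^i-Y|/\sqrt N$, and $\mathbb E|X^i-Y|^2\le2\mathbb E|X^i|^2$. Use $|u+v|^2\le\frac32|u|^2+3|v|^2$ and average over $i$. Since $\mathbb E\,\rho_i(\phi_*)=\mathbb E\,\phi_*(X^i)$, we obtain
$$
\lambda\kappa+\mathcal A\le\frac{3\lambda}{4\alpha}\mathcal I(P)+\frac{3L^2m}{\lambda\alpha N}+\frac1N\sum_i\mathbb E\,\mathcal C_i^\Phi(\rho_i),\qquad\text{where }\Phi(X,y)=\phi_X(y). \tag{9}
$$

*Step 2: Replacing $\rho_i$ by $\mu^*$.* Since $W_2(\mu_X,\mu_{X'})\le\|X-X'\|/\sqrt N$, the function $\Phi$ satisfies (4) with $\Lambda=L$. Fix the particles other than $i$. Subtract functions of one variable from $(x,y)\mapsto\Phi(X^{i\leftarrow x},y)$ to obtain a function $\psi$ that vanishes when $x=0$ or $y=0$. Then
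$$
|\psi(x,y)-\psi(x',y')|\le\frac L{\sqrt N}\big(|x-x'||y|+|x'||y-y'|\big).
$$
Let $(x,x')$ be an optimal coupling of $\rho_i$ and $\mu^*$. Apply this bound once with $(y,y')=(x,x')$ and once with an independent copy. This gives
$$
\mathcal C_i^\Phi(\rho_i)-\mathcal C_i^\Phi(\mu^*)\le\frac{2L}{\sqrt N}\,W_2(\rho_i,\mu^*)\Big(\sqrt{\rho_i(|x|^2)}+\sqrt{m_*}\Big).
$$
By Talagrand's inequality and Cauchy–Schwarz, the expectation of the right side, averaged over $i$, is at most $2L\sqrt{2\kappa/(\alpha N)}\,(\sqrt m+\sqrt{m_*})$.

*Step 3: Transport to Gaussian space.* Let $T$ be a $\sqrt K$-Lipschitz map sending $\gamma$ to $\mu^*$, and let it act on configurations entrywise. Let $Q$ have density $\frac{dP}{d\mu^{*\otimes N}}\circ T$ with respect to $\gamma^{\otimes N}$.

If $Z\sim Q$, then $X=TZ$ has law $P$ and $\frac{dQ_i}{d\gamma}=\frac{d\rho_i}{d\mu^*}\circ T$. Hence $\mathrm{KL}(Q_i\|\gamma)=\mathrm{KL}(\rho_i\|\mu^*)$. The function $\Psi(Z,y)=\Phi(TZ,Ty)$ satisfies (4) with $\Lambda=LK$, and $\mathcal C_i^\Psi(\gamma)=\mathcal C_i^\Phi(\mu^*)$. After centering $\Psi$, Lemma 1 gives
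$$
\frac1N\sum_i\mathbb E\,\mathcal C_i^\Phi(\mu^*)\le12\,dLK\,\Gamma_N+dLK\sqrt{\frac\kappa{2N}}. \tag{10}
$$

*Step 4: Absorbing $\kappa$.* By Steps 2 and 3, the last term of (9) is at most $12dLK\Gamma_N+c_1\sqrt{\kappa/N}$, where
$$
c_1^2\le L^2\Big(d^2K^2+\frac{32(m+m_*)}\alpha\Big).
$$
Use $c_1\sqrt{\kappa/N}\le\lambda\kappa/4+c_1^2/(\lambda N)$ and move $\lambda\kappa/4$ to the left of (9). By (8) and $\mathcal A\ge0$, the left side is then at least $\frac34\Delta(P)$. Multiplying by $\frac43$ proves the lemma. ∎

### A.3 Time Discretization and Stochastic Gradients

We use the interpolation of Vempala and Wibisono (2019), as in Suzuki et al. (2023). For $t\in[0,\eta]$, let $\tilde X_t=X_k-tv_k+\sqrt{2\lambda}\,W_t$, and let $\tilde P_t$ be its law given $\omega$.

*Moments.* Put $m_t=\frac1N\mathbb E\|\tilde X_t\|^2$. For $t\le1/\lambda_2$, we have $|x-t\nabla r(x)|\le(1-t\lambda_1)|x|$. Therefore
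$$
m_t\le\big((1-t\lambda_1)\sqrt{m_0}+t(R+\sigma)\big)^2+2\lambda dt\le(1-t\lambda_1)m_0+t\lambda_1\bar R^2 .
$$
By induction on $k$, $m_t\le\bar R^2$ at all times. Integration by parts under $\mu^*$ gives $\lambda_1m_*\le R\sqrt{m_*}+\lambda d$, so $m_*\le\bar R^2$ too.

*Drift error.* The map $b$ is $(2L+\lambda_2)$-Lipschitz, and $\frac1N\mathbb E\|v_k\|^2\le(R+\sigma+\lambda_2\bar R)^2$. Hence
$$
\frac1{2N}\mathbb E\|b(\tilde X_t)-v_k\|^2\le\delta_\eta+\sigma^2 .
$$

*Dissipation.* The Fokker–Planck equation for $\tilde P_t$ gives
$$
\frac d{dt}\Delta(\tilde P_t)=-\lambda^2\mathcal I(\tilde P_t)+\frac\lambda N\,\mathbb E\Big[\Big\langle\nabla\log\frac{\tilde P_t}{p^{(N)}}(\tilde X_t),\ b(\tilde X_t)-v_k\Big\rangle\,\Big|\,\omega\Big].
$$
By Young's inequality, the average of the right side over $\omega$ is at most $-\frac{\lambda^2}2\mathbb E\,\mathcal I(\tilde P_t)+\delta_\eta+\sigma^2$.

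For $t>0$, the law $\tilde P_t$ is a Gaussian convolution with finite second moment, so Lemma 2 applies. Its bound is affine in $m$ and can be averaged over $\omega$. Writing $D_N$ for the sum of the last two terms in Theorem 1, we get
$$
\frac d{dt}\mathbb E\,\Delta(\tilde P_t)\le-\frac{\lambda\alpha}2\big(\mathbb E\,\Delta(\tilde P_t)-D_N\big)+\delta_\eta+\sigma^2 .
$$
Grönwall's inequality over $k$ steps proves Theorem 1. ∎

## B Proof of Theorem 2

We adapt two classical devices: bump functions and stratified sampling from numerical integration (Bakhvalov, 1959), and the hiding of one convex function beneath another (Nemirovski and Yudin, 1983). The main task is to keep the construction $W_2$-smooth on all of $\mathcal P_2$.

For a functional $S$, let $[S]_1$ and $[S]_2$ be the best constants $R$ and $L$ in Assumption 2. Then $|S(\mu)-S(\nu)|\le[S]_1W_1(\mu,\nu)$. For a smooth scalar function $\zeta$, the chain rule gives
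$$
[\zeta\circ S]_1\le\|\zeta'\|_\infty[S]_1,\qquad[\zeta\circ S]_2\le\|\zeta'\|_\infty[S]_2+\|\zeta''\|_\infty[S]_1^2 . \tag{11}
$$
The same rules hold for the sup norms of the first and second variations.

### B.1 A Functional That Detects Empty Cells

Let $M\ge2$ be a power of two. Write $M=n_1\cdots n_d$ with powers of two $n_l\le2M^{1/d}$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ with the following properties:

- it is supported in $(0,1)$ and symmetric about $1/2$;
- it equals $1$ on $[\frac1{4d},1-\frac1{4d}]$;
- $|\vartheta'|\le Cd$ and $|\vartheta''|\le Cd^2$, with $C$ absolute.

With $\mathsf N$ the standard normal distribution function, define the $M$ bumps
$$
\chi_j(x)=\prod_{l=1}^d\vartheta\big(n_l\mathsf N(x_l)-j_l\big),\qquad 0\le j_l<n_l .
$$
They are supported in disjoint cells of Gaussian mass $1/M$, and $x\mapsto-x$ permutes them. For $H=C_1d^{3/2}M^{1/d}$, with $C_1\ge1$ absolute, we have $|\nabla\chi_j|\le H$ and $\|\nabla^2\chi_j\|_{\rm op}\le H^2$. The mass $\mathsf m=\gamma(\chi_j^2)=M^{-1}(\int\vartheta^2)^d$ lies in $[\frac1{2M},\frac1M]$.

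Define
$$
t_j(\mu)=\frac{\mu(\chi_j^2)}{\mathsf m},\qquad\beta(t)=e^{1-t}+t-2,\qquad S_M(\mu)=\frac1M\sum_j\beta(t_j(\mu)).
$$

**Lemma 3.** *$S_M$ is convex and nonnegative, and $S_M(\gamma)=0$. If $\mu$ has at most $M/2$ atoms, then $S_M(\mu)\ge1/3$. Moreover,*
$$
[S_M]_1\le8H,\qquad[S_M]_2\le17H^2\sqrt M,
$$
*and the first and second variations have versions bounded by $4$ and $4eM$.*

*Proof.* The function $\beta$ is convex, with $\beta(1)=\beta'(1)=0$ and $\beta(0)>2/3$. A measure with at most $M/2$ atoms has $t_j=0$ for at least half of the indices. This proves the first two assertions.

The variations are
$$
\frac1{M\mathsf m}\sum_j\beta'(t_j)\,\chi_j^2(x)\qquad\text{and}\qquad\frac1{M\mathsf m^2}\sum_j\beta''(t_j)\,\chi_j^2(x)\chi_j^2(x').
$$
At most one term in each sum is nonzero, and $|\beta'|\le2$, $|\beta''|\le e$ on $[0,\infty)$. This gives the sup bounds, the bound on $[S_M]_1$, and the Lipschitz constant $16H^2$ in $x$.

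By Minkowski's inequality, $\sqrt{t_j}=\|\chi_j\|_{L^2(\mu)}/\sqrt{\mathsf m}$ is $H\sqrt{2M}$-Lipschitz for $W_2$. The map $s\mapsto\beta'(s^2)=1-e^{1-s^2}$ is $3$-Lipschitz. So the Lipschitz constant in $\mu$ is at most $3\cdot H\sqrt{2M}\cdot4H\le17H^2\sqrt M$. ∎

### B.2 Hiding the Minimizer

Let $f(x)=\sin x_1$ and $q(w)=\sqrt{1+w^2}-1$. Mollifying $t_+=\max\{t,0\}$ with an even kernel gives a smooth, convex, nondecreasing $\zeta$ with
$$
t_+\le\zeta(t)\le t_++\tfrac18,\qquad\zeta(t)=t_+\ \text{ for }|t|\ge\tfrac18 .
$$
Given a functional $S$ and numbers $a,\tau\in(0,1]$, put
$$
w(\mu)=\frac{\mu(f)}{\sqrt\tau},\qquad A=S+q(w),\qquad\ell_\pm=\frac{1\pm w}4,
$$
$$
U_0=a\tau A,\qquad U_\pm=a\tau\big[\ell_\pm+\zeta(A-\ell_\pm)\big].
$$
Thus $U_\pm$ is a smoothed maximum of $U_0$ and an affine functional. Finally, let $\theta=a\sqrt\tau/4$ and $\mu_\pm\propto e^{\mp\theta f}\gamma$.

**Lemma 4.** *Let $S\ge0$ be convex, with $S(\gamma)=0$, $[S]_1\le C_0\tau^{-1/2}$ and $[S]_2\le C_0\tau^{-1}$. There is $a>0$, depending only on $C_0$, for which the following hold.*

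1. *$U_\pm\in\mathcal U$. If also the first and second variations of $S$ have versions bounded by $C_0\tau^{-1/2}$ and $C_0\tau^{-1}$, then $U_\pm\in\mathcal U'$.*
2. *$U_\pm\ge U_0\ge0$. Wherever $S\ge1/2$, the three functionals agree, and so do their variations.*
3. *The objective $\mathscr F_\pm$ with loss $U_\pm$ satisfies $\mathscr F_\pm(\pi)-\mathscr F_\pm(\mu_\pm)\ge\mathrm{KL}(\pi\|\mu_\pm)$ for all $\pi$. In particular, $\mu_\pm$ is its minimizer.*

*Proof.* (1) The functional $A-\ell_\pm$ is convex, and $\zeta$ is convex and nondecreasing. So $U_\pm$ is convex.

We have $[w]_1,[w]_2\le\tau^{-1/2}$. By (11), bounds of the form $[\cdot]_1=O(\tau^{-1/2})$ and $[\cdot]_2=O(\tau^{-1})$ are preserved by sums and by composition with $q$ and $\zeta$. Hence $[U_\pm]_1$ and $[U_\pm]_2$ are $O(a)$. Under the extra hypothesis, the same argument bounds both variations by $O(a)$, and normalizing them changes only the constant. Now take $a$ small.

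(2) The inequalities follow from $\zeta(t)\ge t$ and $A\ge0$. We have $q(w)-|w|/4\ge\sqrt{15}/4-1>-1/16$. So $S\ge1/2$ implies $A-\ell_\pm>3/16$, and $\zeta$ is the identity near such values.

(3) The Gaussian Talagrand and log-Sobolev inequalities give $W_2^2(\mu_\pm,\gamma)\le\mathrm{FI}(\mu_\pm\|\gamma)\le\theta^2$. Hence $S(\mu_\pm)\le C_0a/4$ and $|w(\mu_\pm)|\le a/4$. For small $a$, it follows that $A-\ell_\pm\le-1/8$ at $\mu_\pm$.

Thus $U_\pm\ge a\tau\ell_\pm$ everywhere, with equality at $\mu_\pm$. To conclude, note that $a\tau\ell_\pm(\pi)+\mathrm{KL}(\pi\|\gamma)$ equals $\mathrm{KL}(\pi\|\mu_\pm)$ plus a constant. ∎

Since $f$ is odd and $\gamma(f^2)=(1-e^{-2})/2$, every $\pi$ satisfies
$$
\frac{\mathrm{KL}(\pi\|\mu_+)+\mathrm{KL}(\pi\|\mu_-)}2=\mathrm{KL}(\pi\|\gamma)+\log\gamma(\cosh\theta f)\ge\frac{\theta^2}6 . \tag{12}
$$
Similarly,
$$
|\mu_\pm(f)|=\frac{\gamma(f\sinh\theta f)}{\gamma(\cosh\theta f)}\ge\frac\theta4 . \tag{13}
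$$

### B.3 Lower Bounds

Take a power of two $M\in[2N,4N)$, and let $S=2S_M$. For the class $\mathcal U$, choose
$$
\tau=\tau_M:=\frac1{H^2\sqrt M}\ge c\,d^{-3}N^{-1/2-2/d}.
$$
For $\mathcal U'$, choose $\tau=\min\{\tau_M,1/M\}$. In both cases, Lemma 3 verifies the hypotheses of Lemma 4 with $C_0=34$.

Every query has $S\ge2/3$, so it receives the same answer under $U_+$ and $U_-$. The output therefore has the same law $\pi$ in both cases. By Lemma 4 and (12), one of the two errors is at least $\theta^2/6=a^2\tau/96$.

### B.4 Upper Bounds

Constants here depend on $d$. Let $\mathcal M$ be the set of probability measures proportional to $e^{-\phi}\gamma$, where $\phi$ is $1$-Lipschitz and $\phi(0)=0$. It contains $\mu^*$, and its densities are bounded by $Ce^{-|x|^2/4}$.

*A sampling estimate.* Suppose $\mu=\sum_{j\le N}p_j\mu_j$ is a mixture. Let $\hat\mu=\sum_jp_j\delta_{Y_j}$, with independent $Y_j\sim\mu_j$. Pass from $\mu$ to $\hat\mu$ by replacing one component at a time.

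The $j$-th step changes the current measure $\nu$ to $\nu'=\nu+p_j(\delta_{Y_j}-\mu_j)$. The linear term $(\nu'-\nu)(\phi_\nu)$ has mean zero. The remainder is
$$
\int_0^1(\nu'-\nu)\big(\phi_{\nu+t(\nu'-\nu)}-\phi_\nu\big)\,dt. \tag{14}
$$
Put $s^2=\int|Y_j-y|^2\mu_j(dy)$. The test function in (14) is $\sqrt{p_j}\,s$-Lipschitz by Assumption 2, and $W_1(\nu,\nu')\le p_js$. With $Y_j'$ an independent copy of $Y_j$, we conclude that
$$
0\le\mathbb E\,U(\hat\mu)-U(\mu)\le\sum_jp_j^{3/2}\,\mathbb E|Y_j-Y_j'|^2 . \tag{15}
$$
If $U\in\mathcal U'$, we may instead take $p_j=1/N$ and $\mu_j=\mu\in\mathcal M$. Then (SV) bounds the mean of (14) by $C/N^2$, so
$$
0\le\mathbb E_{\mu^{\otimes N}}U(\mu_X)-U(\mu)\le C/N. \tag{16}
$$

*Stratification.* For $z\in\mathbb Z^d$, let $n_z=\lfloor c_dN^{1/d}e^{-|z|}\rfloor$, with $c_d$ small enough that $\sum_zn_z^d\le N/2$. If $n_z\ge1$, split $z+[0,1)^d$ into $n_z^d$ equal cubes. Merge everything else into one outer cell. This gives at most $N$ cells. Decompose $\mu\in\mathcal M$ by conditioning on them.

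A unit cube with $n_z\ge1$ contributes at most $Ce^{-3|z|^2/16}n_z^{-d/2-2}$ to (15). Since $n_z\ge\frac12c_dN^{1/d}e^{-|z|}$, these contributions sum to $O(N^{-1/2-2/d})$. The outer cell lies in $\{|x|\ge d^{-1}\log N-C\}$, so it contributes $O(N^{-3})$. The bias in (15) is thus $O(N^{-1/2-2/d})$, uniformly over $\mathcal M$ and $\mathcal U$.

*The algorithm.* The functions $\phi$ defining $\mathcal M$ form a compact set under locally uniform convergence. By dominated convergence, both $\mu$ (in $W_1$) and $\mathrm{KL}(\mu\|\gamma)$ depend continuously on $\phi$. Every $U\in\mathcal U$ is $1$-Lipschitz in $W_1$. Hence there is a finite set $\mathcal M_0\subset\mathcal M$, independent of $U$, that contains an $N^{-3}$-optimal point.

For each $\mu\in\mathcal M_0$, estimate $\mathbb E\,U(\hat\mu)$ by averaging independent queries. Each query has variance at most $\mu(|x|^2)\le C$. So finitely many queries make the expected maximal estimation error at most $N^{-3}$. Select the $\mu$ that minimizes the estimate plus $\mathrm{KL}(\mu\|\gamma)$, and output a sample from it.

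By convexity, the error is at most $3N^{-3}$ plus the largest bias. Using the stratified estimate, or (16) for $\mathcal U'$, gives both upper bounds. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

For $P=\mu^{*\otimes N}$, convexity gives
$$
\Delta(P)=\mathbb E\,U(\mu_X)-U(\mu^*)\le\mathbb E\,(\mu_X-\mu^*)(\phi_X)=\frac1N\sum_i\mathbb E\,\mathcal C_i^\Phi(\mu^*).
$$
This is at most $12dK\Gamma_N$, by (10) with $\kappa=0$. For $U\in\mathcal U'$, (16) gives $\Delta(P)\le C/N$. By (3), part (a) now needs only lower bounds on $\mathrm{KL}(\pi_N\|\mu^*)$.

### C.2 Lower Bounds outside the Critical Case

*The class $\mathcal U$ with $d\ge5$.* The losses $U_\pm$ of Appendix B.3 have the same $p^{(N)}$. By (12), one of them has $\mathrm{KL}(\pi_N\|\mu^*)\ge c\,d^{-3}\Gamma_N$.

*The class $\mathcal U'$ in any dimension, and hence $\mathcal U$ with $d\le3$.* Let
$$
U(\mu)=\frac aN\,\zeta\big(\sqrt N\mu(f)-1\big).
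$$
By (11), $U\in\mathcal U'$ for a small absolute $a>0$. Since $U\ge0=U(\gamma)$, we have $\mu^*=\gamma$. With $X\sim\gamma^{\otimes N}$ and $Y_N=\sqrt N\mu_X(f)$,
$$
\sqrt N\,\pi_N(f)=\frac{\mathbb E\big[Y_Ne^{-a\zeta(Y_N-1)}\big]}{\mathbb E\big[e^{-a\zeta(Y_N-1)}\big]}.
$$
By the central limit theorem and uniform integrability, this converges to the same ratio for a nondegenerate centered Gaussian. The limit is negative, because the weight is nonincreasing and not constant. Pinsker's inequality gives $\mathrm{KL}(\pi_N\|\gamma)\ge\pi_N(f)^2/2\ge c/N$ for large $N$.

### C.3 Dimension Four

We combine about $\log N$ scales. Their errors add, while the smoothness constant grows only like the square root of their number.

Let $\mathcal J=\{k:N^{2/3}\le16^k\le N\}$ and $J=|\mathcal J|\asymp\log N$. Put $M_k=16^k$. The corresponding constants of Appendix B.1 satisfy $H_k=C2^k$ and $\mathsf m_k\le16^{-k}$. Define
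$$
V=\sum_{k\in\mathcal J}M_k^{-1}S_{M_k}.
$$

**Lemma 5.** *We have $[V]_1\le CN^{-1/2}$ and $[V]_2\le C\sqrt J$. For $X\sim\gamma^{\otimes N}$,*
$$
\mathbb E\,V(\mu_X)\asymp J/N,\qquad\operatorname{Var}V(\mu_X)\le CN^{-7/3}.
$$

*Proof. Smoothness.* Lemma 3 gives $[V]_1\le C\sum_{k\in\mathcal J}8^{-k}\le CN^{-1/2}$. The Lipschitz constant in $x$ is at most $C\sum_k4^{-k}\le C$.

Now fix $x$. Let $\chi_k$ be the bump at scale $k$ whose cell contains $x$, and let $t_k(\mu)=\mu(\chi_k^2)/\mathsf m_k$. The gradient of the first variation of $V$ is
$$
g^V_\mu(x)=\sum_k\beta'(t_k(\mu))\,\frac{\nabla\chi_k^2(x)}{M_k^2\,\mathsf m_k}.
$$
Let $(Y_0,Y_1)$ be an optimal coupling of two measures, and let $\mu_s$ be the law of $Y_s=(1-s)Y_0+sY_1$. Since $\chi_k\ge0$ and $\|\nabla^2\chi_k\|_{\rm op}\le H_k^2$, we have $|\nabla\chi_k|^2\le2H_k^2\chi_k$. Hence $|\nabla\chi_k^2|\le3H_k\chi_k^{3/2}$. Differentiating in $s$ gives
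$$
\Big|\frac d{ds}g^V_{\mu_s}(x)\Big|\le C\,\mathbb E\Big[|Y_1-Y_0|\sum_ku_k\Big],\qquad u_k=4^ke^{-t_k(\mu_s)}\chi_k(Y_s)^{3/2}.
$$
Using $\mathbb E\chi_k^6(Y_s)\le\mathbb E\chi_k^2(Y_s)\le16^{-k}t_k$, we find
$$
\|u_k\|_{L^{4/3}}\le2^{-k}t_k^{3/4}e^{-t_k}\le2^{-k},\qquad\|u_k\|_{L^4}\le2^kt_k^{1/4}e^{-t_k}\le2^k .
$$
Hölder's inequality gives $\mathbb E[u_ku_l]\le2^{-|k-l|}$, so $\mathbb E(\sum_ku_k)^2\le3J$. Cauchy–Schwarz and integration in $s$ yield $[V]_2\le C\sqrt J$.

*Mean.* Fix a scale $M=M_k\le N$ and a bump $\chi_j$ at that scale. The variable $t_j(\mu_X)-1$ is an average of $N$ independent centered variables bounded by $2M$. Its variance is $v=N^{-1}(\gamma(\chi_j^4)/\mathsf m^2-1)$. Cauchy–Schwarz on the cell and the bound $\chi_j\le1$ give
$$
\frac{M-1}N\le v\le\frac{2M}N .
$$
Its fourth moment is at most $3v^2+(2M/N)^2v\le11v^2$. By the Paley–Zygmund inequality, $(t_j-1)^2\ge v/2$ with probability at least $1/44$. On $[0,\infty)$,
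$$
c\min\{(t-1)^2,1\}\le\beta(t)\le\tfrac e2(t-1)^2 .
$$
Hence $\mathbb E\,S_M(\mu_X)\asymp M/N$. Summing over scales gives $\mathbb E\,V(\mu_X)\asymp J/N$.

*Variance.* Let $j$ be the index of the cell containing $X^1$. Conditioning on $X^1$ gives $\mathbb E(t_j-1)^2\le(2M/N)^2+2M/N\le6M/N$. Since $|\beta'(t)|\le e|t-1|$, the Gaussian Poincaré inequality gives
$$
\operatorname{Var}S_M(\mu_X)\le\frac{CH^2}N\,\mathbb E(t_j-1)^2\le\frac{CM^{3/2}}{N^2}.
$$
The standard deviation of $V(\mu_X)$ is therefore at most $CN^{-1}\sum_{k\in\mathcal J}M_k^{-1/4}\le CN^{-7/6}$. ∎

We now apply Lemma 4 with
$$
S=\frac V{\mathbb E\,V(\mu_X)},\qquad\tau=\frac{\sqrt J}N\asymp\Gamma_N,
$$
where expectations are still under $\gamma^{\otimes N}$. By Lemma 5, its hypotheses hold with an absolute $C_0$. Take the loss $U_+$, so that $\mu^*=\mu_+$ and
$$
\pi_N(f)=\frac{\mathbb E\big[\mu_X(f)\,e^{-NU_+(\mu_X)}\big]}{\mathbb E\big[e^{-NU_+(\mu_X)}\big]}.
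$$

For the denominator, note that $U_+\le a\tau(S+|w|+1)$, $\mathbb E\,S=1$ and $\mathbb E|w|\le1$. By Jensen's inequality, it is at least $e^{-3\sqrt J}$.

For the numerator, note that $U_0(\mu_X)$ is even in $X$ and $\mu_X(f)$ is odd. So replacing $U_+$ by $U_0$ makes it zero. By Lemma 4, $|e^{-NU_+}-e^{-NU_0}|\le\mathbf 1_{\{S<1/2\}}$. By Lemma 5 and Chebyshev's inequality, this event has probability at most $CN^{-1/3}$. Cauchy–Schwarz then gives
$$
|\pi_N(f)|\le Ce^{3\sqrt J}N^{-1/2}N^{-1/6}=o(N^{-1/2}).
$$
On the other hand, (13) gives $|\mu^*(f)|\ge a\sqrt\tau/16$. By Pinsker's inequality, $\mathrm{KL}(\pi_N\|\mu^*)\ge c\,\Gamma_N$ for large $N$. This completes part (a).

### C.4 One Loss for All $N$

With $\tau_M$ as in Appendix B.3, let
$$
U=\frac1{34}\sum_{n\ge1}n^{-2}\,\tau_{2^n}S_{2^n}.
$$
By Lemma 3, $U\in\mathcal U$. Since $U\ge0=U(\gamma)$, we have $\mu^*=\gamma$ and $\Delta(P)\ge\mathbb E_PU(\mu_X)$.

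Keep only the term with $2^n\in[2N,4N)$. Lemma 3 gives $U(\mu_X)\ge\tau_{2^n}/(102\,n^2)$ for every $X$. Since $\tau_{2^n}\ge c\,d^{-3}N^{-1/2-2/d}$ and $n\le\log_2(4N)$, part (b) follows. ∎
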